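\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{remark}[Definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On Terminal Embeddings That Preserve $k$ Nearest Neighbors}
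\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $\varepsilon\in(0,1)$ and every set $X\subseteq\R^N$ of $n>1$ points there is a ``terminal embedding'' $f\colon\R^N\to\R^m$, with $m=\mathcal O(\varepsilon^{-2}\log n)$, such that
\[(1-\varepsilon)\|\x-\y\|_2\le\|f(\x)-f(\y)\|_2\le(1+\varepsilon)\|\x-\y\|_2\quad\forall\,\x\in X\quad\forall\,\y\in\R^N.\]
Such a map may get the $k$ nearest neighbors of a query $\y$ wrong. If distances are disregarded, on the other hand, $2k$ dimensions suffice to get them right. We ask how many dimensions it takes to do both, and show that the two costs multiply. Every $X$ has a terminal embedding with $m=\mathcal O(k\varepsilon^{-2}\log^7n)$ that reproduces exactly, and in order, the $k$ nearest neighbors of every query whose $k$th neighbor is at most twice as far away as its first. Some restriction of this kind is unavoidable. For sets of bounded spread the dimension is $\mathcal O(k\varepsilon^{-2}\log n)$. Conversely, there are sets of bounded spread for which any such embedding needs $m=\Omega(k\varepsilon^{-2}\log n/\log(k/\varepsilon))$, even if the neighbors may be returned in any order.
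\end{abstract}

\section{Introduction}

By the Johnson-Lindenstrauss (JL) lemma \cite{JL}, the distances among $n$ points of $\R^N$ can be reproduced within a factor $1\pm\varepsilon$ in dimension $\mathcal O(\varepsilon^{-2}\log n)$. This is optimal unless $\varepsilon$ is very small \cite{LN}, and the sharp order is now known for all parameters \cite{Jain}. Elkin, Filtser, and Neiman \cite{EFN} proposed to also preserve the distances from these points to the rest of the space. A map $f\colon\R^N\to\R^m$ is called a \textbf{terminal embedding} for $X\subseteq\R^N$ with distortion $\varepsilon$ if
\begin{equation}\label{eq:terminal}
(1-\varepsilon)\|\x-\y\|_2\le\|f(\x)-f(\y)\|_2\le(1+\varepsilon)\|\x-\y\|_2\quad\forall\,\x\in X\quad\forall\,\y\in\R^N.
\end{equation}
For $|X|=n$, Mahabadi et al.\ \cite{MMMR} reached $m=\mathcal O(\varepsilon^{-4}\log n)$, and Narayanan and Nelson \cite{NN} reached $m=\mathcal O(\varepsilon^{-2}\log n)$. Chiclana, Iwen, and Roach \cite{CIR} extended the theory to arbitrary subsets of $\R^N$. Fast evaluation and continuity are studied in \cite{CN} and \cite{BCHI}, respectively.

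The present work starts from the experiments in \cite[Section 4]{CIR}. Condition \eqref{eq:terminal} leaves freedom in the choice of $f(\y)$, and those experiments show that the choice matters for nearest neighbor classification. The best choice tested there comes within one percent of the uncompressed accuracy. How much of the ranking of the training data can this freedom restore \emph{exactly}, and at what cost in dimension?

\subsection{Lossless Compressive $k$-Nearest Neighbor Classification}

Let $X\subseteq\R^N$ have $n$ points, and fix an order on $X$ for breaking ties. For a query $\y\in\R^N$, let $\NN_k(\y)$ be the ordered list of the $k$ points of $X$ closest to $\y$, and let $r_k(\y)$ be the distance from $\y$ to the last of them. Let $\NN^f_k(\y)$ be the list obtained by sorting $X$ according to $\|f(\x)-f(\y)\|_2$ instead. If $\NN_k^f(\y)=\NN_k(\y)$, then any classifier based on this list gives the same answer before and after compression. Conversely, for odd $k$ the two majority votes agree for all binary labelings of $X$ only if the two lists have the same elements.

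Getting the lists right is cheap if nothing else is required. Send $X$ to the vertices of a $k$-neighborly simplicial polytope inscribed in a sphere of $\R^{2k}$ \cite{Gale}. Any $k$ vertices span a face, so a small perturbation of an outer normal of that face has them as its nearest neighbors in any desired order. One might therefore hope to have both \eqref{eq:terminal} and correct lists in about $\varepsilon^{-2}\log n+k$ dimensions.

For this to be conceivable we must leave out queries that nearly duplicate a training point. Indeed, let $X=\{\e_1,\dots,\e_n\}$ be the standard basis. For small $t>0$ the query $\y=(1-t)\e_i+t\e_j$ has $\NN_2(\y)=(\e_i,\e_j)$, and \eqref{eq:terminal} gives $f(\y)\to f(\e_i)$ as $t\to0$. If all these lists are preserved, then $\|f(\e_i)-f(\e_j)\|_2\le\|f(\e_i)-f(\e_l)\|_2$ for all distinct $i,j,l$. Thus $f(X)$ is equilateral and $m\ge n-1$. Accordingly, we say that $\y$ has \textbf{contrast} at most $\Lambda$ if $r_k(\y)\le\Lambda r_1(\y)$. This condition does not ask for any gap between consecutive neighbors. It holds in particular when many training points are almost tied for first place, which is when \eqref{eq:terminal} says the least about their order.

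\subsection{The Main Results and Applications}

The \textbf{spread} of a finite set is its diameter divided by its smallest nonzero distance.

\begin{Theorem}\label{theo:upper}
Let $X\subseteq\R^N$ have $n>1$ points and spread $\Delta$. For any $1\le k\le n$, $\Lambda\ge1$, and $\varepsilon\in(0,1)$ there is a terminal embedding $f\colon\R^N\to\R^m$ for $X$ with distortion $\varepsilon$ and
\[m=\mathcal O\left(\frac{k\Lambda^4\log n}{\varepsilon^2}\,\min\{\log^6n,\ \Delta^2\}\right)\]
such that $\NN_j^f(\y)=\NN_j(\y)$ for all $\y\in\R^N$ and $j\le k$ with $r_j(\y)\le\Lambda r_1(\y)$. Moreover, for such $\y$ and $j$ the difference $\|f(\x)-f(\y)\|_2^2-\|\x-\y\|_2^2$ is the same for all $\x\in\NN_j(\y)$.
\end{Theorem}

So the gaps between the squared distances to the first neighbors survive with no error, however small they are. The next result shows that the product $k\varepsilon^{-2}$ cannot be replaced by a sum. It makes no assumption on how $f$ is constructed.

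\begin{Theorem}\label{theo:lower}
Let $k\ge5$, $\Lambda\ge2$, and $\varepsilon\in(0,\frac1{40}]$. Set $M=k\Lambda^2\varepsilon^{-2}$ and let $n\ge M^2$. There is a set $X\subseteq\R^{2n}$ with $n$ points and spread at most $3\Lambda$ that has the following property. If $f\colon\R^{2n}\to\R^m$ is a terminal embedding for $X$ with distortion $\varepsilon$, and $\NN_k^f(\y)$ has the same elements as $\NN_k(\y)$ for every $\y$ of contrast at most $\Lambda$, then
\[m\ge c\,\frac{k\Lambda^2}{\varepsilon^2}\cdot\frac{\log n}{\log M},\]
where $c>0$ is an absolute constant.
\end{Theorem}

For fixed $\Lambda\ge2$, and in the range of Theorem~\ref{theo:lower}, the optimal dimension is therefore $k\varepsilon^{-2}$ up to powers of $\log n$. For sets of bounded spread it is $k\varepsilon^{-2}\log n$ up to a factor $\log(k/\varepsilon)$. Roughly speaking, each additional exact neighbor costs as much as another JL embedding. We do not determine the exact logarithmic factors, nor the exponent of $\Lambda$, which the two theorems place between $2$ and $4$.

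The contrast restriction disappears if training points and queries may be encoded by different maps, and if errors are measured on the scale of the $k$th neighbor.

\begin{Corollary}\label{cor:two}
Let $X$, $k$, and $\varepsilon$ be as in Theorem~\ref{theo:upper}. There are maps $F\colon X\to\R^m$ and $F^*\colon\R^N\to\R^m$, with $m=\mathcal O(k\varepsilon^{-2}\log^7n)$, such that $F$ preserves the distances in $X$ within a factor $1\pm\varepsilon$ and the following holds for every $\y\in\R^N$. Sorting $X$ by $\|F(\x)-F^*(\y)\|_2$ gives a list beginning with $\NN_k(\y)$, and
\[\left|\|F(\x)-F^*(\y)\|_2^2-\|\x-\y\|_2^2\right|\le\varepsilon\max\{\|\x-\y\|_2,\,r_k(\y)\}^2\quad\forall\,\x\in X.\]
\end{Corollary}

The closest earlier results concern either distances or rankings. The embeddings of \cite{NN,CIR} guarantee approximate neighbors for all queries, and those of Indyk and Naor \cite{IN} do so for each fixed query with good probability. Chatziafratis and Indyk \cite{CI} study embeddings of finite metric spaces that keep the order of the $k$ nearest neighbors of each point, with no condition on distances, and prove an $\Omega(k)$ lower bound. Bangachev et al.\ \cite{BBKP} study the margin with which prescribed sets can be retrieved by inner products in low dimension, again with no condition on distances. We know of no published bound for the combined problem beyond the exact embedding in dimension $\min\{n,N\}$ and the lower bounds for the two separate problems.

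Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:upper} proves Theorem~\ref{theo:upper} and Corollary~\ref{cor:two}, and Section~\ref{sec:lower} proves Theorem~\ref{theo:lower}.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_2$ for the norm of any Euclidean or Hilbert space, and $t_+=\max\{t,0\}$. Implicit constants are absolute. A \textbf{secant} of a set is a difference of two of its points. We say that $\varphi\colon X\to\R$ is \textbf{minimal on} $S\subseteq X$ if $\varphi(\x)\le\varphi(\x')$ for all $\x\in S$ and $\x'\in X$. In particular, $\varphi$ is then constant on $S$.

Our only tool for reducing dimension is the following result.

\begin{Lemma}[See Corollary 3.5 and Lemma 3.6 in \cite{NN}]\label{lem:NN}
Let $Z\subseteq\R^{N'}$ have $n>1$ points and let $\eta\in(0,1)$. There is $\Phi\in\R^{m\times N'}$ with $m=\mathcal O(\eta^{-2}\log n)$ such that:
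\begin{enumerate}
\item $|\langle\Phi\bs,\Phi\bs'\rangle-\langle\bs,\bs'\rangle|\le6\eta\|\bs\|_2\|\bs'\|_2$ for all secants $\bs,\bs'$ of $Z$;
\item for every $\bu\in\R^{N'}$ there is $\bv\in\R^m$ with $\|\bv\|_2\le\|\bu\|_2$ and $|\langle\bv,\Phi\bs\rangle-\langle\bu,\bs\rangle|\le\eta\|\bu\|_2\|\bs\|_2$ for all secants $\bs$ of $Z$.
\end{enumerate}
\end{Lemma}

To be precise, the cited corollary gives $\Phi$ with $|\|\Phi\z\|_2-\|\z\|_2|\le\eta$ on the convex hull of the normalized secants, and the cited lemma deduces (2) from this (see also \cite[Section 3]{CIR}). For normalized secants $\bs,\bs'$, the squared norms of $(\bs\pm\bs')/2$ then change by at most $3\eta$ each, and (1) follows by polarization.

For the lower bound we use Alon's estimate on the rank of a perturbed identity matrix.

\begin{Theorem}[Theorem 9.3 in \cite{Alon}]\label{theo:Alon}
Suppose that a real $\ell\times\ell$ matrix has ones on the diagonal and entries of absolute value at most $\eta$ elsewhere, where $\ell^{-1/2}\le\eta<1/2$. Then its rank is $\Omega\big(\frac{\log\ell}{\eta^2\log(1/\eta)}\big)$.
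\end{Theorem}

We also use three classical facts. By McShane's theorem, a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. By Kakutani's theorem, a set-valued self-map of a nonempty compact convex subset of a Euclidean space has a fixed point if it has a closed graph and nonempty convex values (Brouwer's theorem is the single-valued case). Finally, the minimax theorem holds for continuous convex-concave functions on a product of two such sets.

\section{The Main Embedding Results and Their Proofs}\label{sec:upper}

The plan is to append coordinates $\beta G(\x)$ to each $\x\in X$, with $\beta$ small, and then to apply Lemma~\ref{lem:NN} to the enlarged points. Near a query, the error that this makes in the squared distances is a Lipschitz function of $\x$. We move the query in the new coordinates until the total error is minimal on its $k$ nearest neighbors. The map $G$ needs two properties.

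\begin{Definition}\label{def:lift}
Let $A,B\ge1$. An \textbf{$(A,B)$-lift} of $X$ is a $1$-Lipschitz map $G$ from $X$ to a Euclidean space such that:
\begin{enumerate}
\item[(a)] for every $1$-Lipschitz $\varphi\colon X\to\R$ and every nonempty $S\subseteq X$ there is $\w$ with $\|\w\|_2\le A\sqrt{|S|}$ such that $\varphi+\langle\w,G(\cdot)\rangle$ is minimal on $S$;
\item[(b)] for every $\x_0\in X$ and $r\ge0$ there is $\z$ with $\|\z-G(\x_0)\|_2\le Br$ such that $\|G(\x)-\z\|_2$ is constant on $\{\x\in X:\|\x-\x_0\|_2\le r\}$.
\end{enumerate}
\end{Definition}

Property (a) corrects the errors, while (b) prevents the new coordinates from disturbing the ranking themselves. Sets of small spread have a simple lift.

\begin{Lemma}\label{lem:simplex}
A set $X$ of spread $\Delta$ has a $(\sqrt2\Delta,1)$-lift.
\end{Lemma}

\begin{proof}
Let $\rho$ be the smallest nonzero distance in $X$ and put $G(\x)=\frac\rho{\sqrt2}\e_\x$, where the $\e_\x$ are orthonormal. For (a), take $\w=-\frac{\sqrt2}\rho\sum_{\x\in S}(\varphi(\x)-\min_X\varphi)\e_\x$. For (b), take $\z=G(\x_0)$ if $r<\rho$, and $\z=0$ otherwise.
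\end{proof}

The next two subsections construct a lift whose constants do not depend on the spread.

\subsection{Random Orders and a Sparse Expansion of Lipschitz Functions}

Given an enumeration $\p_1,\dots,\p_n$ of $X$, define
\[d_0(\x)=\infty,\qquad d_i(\x)=\min_{j\le i}\|\x-\p_j\|_2,\qquad \mathcal D(\x)=\{d_1(\x),\dots,d_n(\x)\}.\]
The functions $d_1,\dots,d_n$ are $1$-Lipschitz. Put $L=3\log_2n$. The following fact is the standard bound on least-element lists \cite{Cohen}.

\begin{Lemma}\label{lem:order}
There is an enumeration for which $|\mathcal D(\x)|\le L$ for all $\x\in X$.
\end{Lemma}

\begin{proof}
For a uniformly random enumeration, $|\mathcal D(\x)|$ is at most the number of records of a random permutation. That number is a sum of independent Bernoulli variables with means $1/i$, $i\le n$. Hence $\mathbb E\sum_{\x}2^{|\mathcal D(\x)|}\le n\prod_{i\le n}(1+1/i)=n(n+1)\le n^3$.
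\end{proof}

Fix such an enumeration. As in \cite{CKR,FRT}, for $t>0$ let $\bc_t(\x)$ be the first point of the enumeration within distance $t$ of $\x$. Then $\bc_t(\x)=\p_i$ exactly when $d_i(\x)\le t<d_{i-1}(\x)$, and in that case $\|\x-\p_i\|_2=d_i(\x)$. The map $t\mapsto\bc_t(\x)$ has fewer than $L$ jumps, equals $\x$ for small $t$, and equals $\p_1$ for large $t$. Moreover,
\begin{equation}\label{eq:carleson}
\int_0^\infty\|\x-\bc_t(\x)\|_2^2\,\frac{dt}{t^3}\le\sum_{d\in\mathcal D(\x),\ d>0}\ \int_d^\infty\frac{d^2}{t^3}\,dt\le\frac L2.
\end{equation}

The next proof obtains Lipschitz functions by averaging partitions over their radius, in the spirit of Lee and Naor \cite{LeeNaor}. The expansion \eqref{eq:expansion} below can also be read as a sparse oblivious routing for transportation cost (compare \cite{Sherman}).

\begin{Lemma}\label{lem:peak}
There is a $1$-Lipschitz map $g$ from $X$ to a Euclidean space that satisfies (a) with $A=135L$.
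\end{Lemma}

\begin{proof}
For each ordered pair of distinct points $\p,\q\in X$ set
\[I_{\p\q}(\x)=\{t>0:\bc_t(\x)=\p,\ \bc_{2t}(\x)=\q\},\qquad h_{\p\q}(\x)=\int_{I_{\p\q}(\x)}\frac{\|\p-\q\|_2}{6t}\,dt\ \ge0.\]
These functions have three properties.

First, each is $1$-Lipschitz. If $\p=\p_i$ and $\q=\p_j$, then $I_{\p\q}(\x)$ is given by
\[\max\{d_i(\x),d_j(\x)/2\}\le t<\min\{d_{i-1}(\x),d_{j-1}(\x)/2\}.\]
Both bounds are finite and $1$-Lipschitz in $\x$, so $I_{\p\q}(\x)$ and $I_{\p\q}(\x')$ differ by a set of measure at most $2\|\x-\x'\|_2$. On either set we have $\|\p-\q\|_2\le3t$, so the integrand is at most $1/2$.

Second, at most $2L$ of them are nonzero at any given $\x$, since $t\mapsto(\bc_t(\x),\bc_{2t}(\x))$ takes at most $2L$ values.

Third, they represent every $1$-Lipschitz $\varphi$ with bounded coefficients. Indeed, substituting $t$ for $2t$ in the second term gives
\[\int_a^b\big(\varphi(\bc_t(\x))-\varphi(\bc_{2t}(\x))\big)\frac{dt}t=\int_a^{2a}\varphi(\bc_t(\x))\frac{dt}t-\int_b^{2b}\varphi(\bc_t(\x))\frac{dt}t,\]
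which equals $(\varphi(\x)-\varphi(\p_1))\ln2$ for small $a$ and large $b$. Therefore
\begin{equation}\label{eq:expansion}
\varphi=\varphi(\p_1)+\sum_{\p\ne\q}a_{\p\q}h_{\p\q},\qquad a_{\p\q}=\frac{6(\varphi(\p)-\varphi(\q))}{\|\p-\q\|_2\ln2}\in[-9,9].
\end{equation}

Now let $H=\sum_{\p\ne\q}h_{\p\q}$ and define
\[g(\x)=\frac1{5\sqrt L}\left(\big(h_{\p\q}(\x)\big)_{\p\ne\q},\ \frac{H(\x)}{\sqrt L}\right).\]
At most $4L$ of the $h_{\p\q}$ take different values at $\x$ and $\x'$. So $\|g(\x)-g(\x')\|_2^2\le\frac{4L+16L}{25L}\|\x-\x'\|_2^2$, and $g$ is $1$-Lipschitz. Given $S$, let $\mathcal P$ be the set of pairs for which $h_{\p\q}$ does not vanish identically on $S$. Then $|\mathcal P|\le2L|S|$, and \eqref{eq:expansion} yields
\[\varphi+9H-\sum_{(\p,\q)\in\mathcal P}(a_{\p\q}+9)h_{\p\q}=\varphi(\p_1)+\sum_{(\p,\q)\notin\mathcal P}(a_{\p\q}+9)h_{\p\q}.\]
The sum on the right is nonnegative and vanishes on $S$, so this function is minimal on $S$. The left side equals $\varphi+\langle\w,g(\cdot)\rangle$ for a vector $\w$ with
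\[\|\w\|_2^2\le25L\,(18^2\cdot2L|S|+81L)\le(135L)^2|S|.\qedhere\]
\end{proof}

\subsection{Mapping Balls into Spheres}

To obtain (b) we add coordinates that record the squared distance to a nearby center. These coordinates alter the distances that they are meant to record, so we define them by a fixed point.

\begin{Lemma}\label{lem:sphere}
Every set $X\subseteq\R^N$ with $n>1$ points has a $(200L,1000L^2)$-lift.
\end{Lemma}

\begin{proof}
Put $\sigma=1/(12L)$, and for $t>0$ define the cutoffs
\[\chi_{t,\p_i}(\x)=\min\left\{1,\ \frac{(t-d_i(\x))_+}{\sigma t},\ \frac{(d_{i-1}(\x)-t)_+}{\sigma t}\right\}.\]
Each $\chi_{t,\p}$ is $(\sigma t)^{-1}$-Lipschitz and vanishes at $\x$ unless $\bc_t(\x)=\p$. Furthermore,
\begin{equation}\label{eq:padded}
\p=\bc_t(\x)\ \text{ and }\ \dist(t,\mathcal D(\x))\ge\sigma t+\|\x-\x'\|_2\quad\Longrightarrow\quad\chi_{t,\p}(\x)=\chi_{t,\p}(\x')=1.
\end{equation}
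Let $\mathcal Q$ be the set of matrices $Q(\x,\x')=\|\Gamma(\x)-\Gamma(\x')\|_2^2$, where $\Gamma$ is a $1$-Lipschitz map from $X$ to a Hilbert space. It is convex, since rescaled maps can be concatenated. It is compact, since $\Gamma$ can be taken in $\R^n$ with $\Gamma(\p_1)=0$. Let $\mathcal H$ be the $L_2$ space on $(0,\infty)\times X$ for the product of $t^{-3}dt$ and counting measure. For $Q\in\mathcal Q$ define $U_Q\colon X\to\mathcal H$ by
\[U_Q(\x)(t,\p)=\chi_{t,\p}(\x)\,Q(\x,\p).\]
These values lie in $[0,t^2]$, and $U_Q(\x)\in\mathcal H$ by \eqref{eq:carleson}.

\emph{Step 1: $U_Q$ is $25L$-Lipschitz.} Let $\rho=\|\x-\x'\|_2>0$ and $V=U_Q(\x)-U_Q(\x')$. For each $t$, the value $V(t,\p)$ vanishes unless $\p\in\{\bc_t(\x),\bc_t(\x')\}$. Hence the range $t\le\rho/\sigma$ contributes at most $\int_0^{\rho/\sigma}2t\,dt=(12L\rho)^2$ to $\|V\|_2^2$.

For $t>\rho/\sigma$, consider the set $E=\{t:\dist(t,\mathcal D(\x))<2\sigma t\}$, which satisfies
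\[\int_E\frac{dt}t\le L\ln\frac{1+2\sigma}{1-2\sigma}\le1.\]
Let $\p=\bc_t(\x)$. By \eqref{eq:padded} and the bound $|\sqrt{Q(\x,\p)}-\sqrt{Q(\x',\p)}|\le\rho$,
\begin{align*}
|V(t,\p)|&\le|\chi_{t,\p}(\x)-\chi_{t,\p}(\x')|\,Q(\x,\p)+|Q(\x,\p)-Q(\x',\p)|\\
&\le\frac{\rho t}\sigma\mathbf 1_E(t)+2\rho\|\x-\bc_t(\x)\|_2+\rho^2.
\end{align*}
In $L_2((\rho/\sigma,\infty),t^{-3}dt)$ the three terms have norms at most $12L\rho$, $\sqrt{2L}\,\rho$, and $\rho$, where the second bound is \eqref{eq:carleson}. These add up to at most $15L\rho$. The same holds for $\p=\bc_t(\x')$ by symmetry. Altogether, $\|V\|_2^2\le(144+2\cdot225)L^2\rho^2\le(25L\rho)^2$.

\emph{Step 2: The fixed point.} With $g$ from Lemma~\ref{lem:peak}, the map $G_Q=\frac1{\sqrt2}\big(g,\frac1{25L}U_Q\big)$ is $1$-Lipschitz. Its matrix of squared distances thus belongs to $\mathcal Q$, and it is a polynomial in the entries of $Q$. By Brouwer's theorem there is $Q\in\mathcal Q$ for which $G=G_Q$ satisfies
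\[\|G(\x)-G(\x')\|_2^2=Q(\x,\x')\quad\forall\,\x,\x'\in X.\]
This $G$ inherits (a) from $g$, with constant $135\sqrt2L\le200L$.

\emph{Step 3: Property (b).} The case $r=0$ is trivial. For $r>0$ put $T=r/\sigma$ and
\[\Omega=\{t\in[T,2T]:\dist(t,\mathcal D(\x_0))\ge3r\}.\]
The Lebesgue measure of this set is $|\Omega|\ge T-6Lr=T/2$. If $t\in\Omega$ and $\|\x-\x_0\|_2\le r$, then \eqref{eq:padded} applies to the pair $\x_0,\x$ and gives
\[\|G(\x)-G(\bc_t(\x_0))\|_2^2=Q(\x,\bc_t(\x_0))=U_Q(\x)(t,\bc_t(\x_0)).\]
Average this identity over $t\in\Omega$. The left side becomes $\|G(\x)-\z_0\|_2^2$ plus a constant, where $\z_0$ is the average of $G(\bc_t(\x_0))$ and $\|\z_0-G(\x_0)\|_2\le2T$. The right side becomes $\langle\zeta,U_Q(\x)\rangle$, where $\zeta(t,\p)=t^3/|\Omega|$ if $t\in\Omega$ and $\p=\bc_t(\x_0)$, and $\zeta=0$ otherwise. We have $\|\zeta\|_2^2\le(2T)^3/|\Omega|\le16T^2$.

Write $\langle\zeta,U_Q(\x)\rangle=2\langle\z_1,G(\x)\rangle$ with $\z_1=(0,\frac{25L}{\sqrt2}\zeta)$. Then $\|G(\x)-\z_0-\z_1\|_2$ is constant on the ball, and
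\[\|\z_0+\z_1-G(\x_0)\|_2\le(2+75L)T\le1000L^2r.\]
Finally, we may regard $G$ as a map into the finite dimensional span of $G(X)$, because projecting $\w$ and $\z$ orthogonally onto that span preserves (a) and (b).
\end{proof}

\subsection{Outer Extensions with Exact Ties}

We can now place the queries. We use the outer extension formula of \cite{MMMR,NN,CIR} on the lifted set. Since correcting the error moves the query and thereby changes the error, a second fixed point is needed.

\begin{Lemma}\label{lem:query}
Suppose that $X$ has an $(A,B)$-lift. Let $1\le k\le n$ and $\delta\in(0,\frac1{100}]$. There is $F\colon X\to\R^{m+1}$ with $m=\mathcal O(A^2B^2k\delta^{-2}\log n)$ that has the following property. For every $\y\in\R^N$ and $j\le k$ there is $\y^*\in\R^{m+1}$ such that $D(\x)=\|F(\x)-\y^*\|_2^2$ satisfies:
\begin{enumerate}
\item $\left|D(\x)-\|\x-\y\|_2^2\right|\le40\delta\max\{\|\x-\y\|_2,\,r_j(\y)\}^2$ for all $\x\in X$;
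\item $D(\x)-\|\x-\y\|_2^2$ is constant on $\NN_j(\y)$, and sorting $X$ by $D$ gives a list beginning with $\NN_j(\y)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $G$ be the lift, and set
\[\beta=\frac{\sqrt\delta}B,\qquad\eta=\frac\delta{40AB\sqrt k},\qquad\tilde\x=(\x,\beta G(\x)).\]
Note that $\|\tilde\x-\tilde\x'\|_2\le\sqrt2\|\x-\x'\|_2$. Take $\Phi$ from Lemma~\ref{lem:NN} for $Z=\{\tilde\x:\x\in X\}$, and define $F(\x)=(\Phi\tilde\x,0)$.

Fix $\y$ and $j$. Let $r=r_j(\y)$, let $S$ be the set of points in $\NN_j(\y)$, and let $\x_1$ be the first of them. The ball $Y=\{\x\in X:\|\x-\x_1\|_2\le3r\}$ contains every point of $X$ within distance $2r$ of $\y$. By (b), there is $\z$ with $\beta\|\z-G(\x_1)\|_2\le3\sqrt\delta\,r$ such that $\|G(\x)-\z\|_2$ is constant on $Y$.

\emph{Step 1: The candidates.} Let $W$ be the closed ball of radius $\sqrt\delta\,r$ about the origin in the range space of $G$. For $\w\in W$ put
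\[\bu(\w)=(\y,\beta\z+\w)-\tilde\x_1,\qquad\text{so that}\qquad\|\bu(\w)\|_2\le r+4\sqrt\delta\,r\le2r.\]
Let $\mathcal V(\w)$ be the set of all $\bv$ satisfying Lemma~\ref{lem:NN}(2) for $\bu(\w)$. It is nonempty and convex, and $\{(\w,\bv):\w\in W,\ \bv\in\mathcal V(\w)\}$ is compact. Each such pair gives a candidate
\[\y^*=\left(\Phi\tilde\x_1+\bv,\ \sqrt{\|\bu(\w)\|_2^2-\|\bv\|_2^2}\right).\]
Writing $\bs_\x=\tilde\x-\tilde\x_1$ and expanding the squares, we find
\begin{equation}\label{eq:D}
D(\x)=\|\x-\y\|_2^2+\|\beta(G(\x)-\z)-\w\|_2^2+\varphi_{\w,\bv}(\x),
\end{equation}
where
\[\varphi_{\w,\bv}(\x)=\|\Phi\bs_\x\|_2^2-\|\bs_\x\|_2^2-2\big(\langle\bv,\Phi\bs_\x\rangle-\langle\bu(\w),\bs_\x\rangle\big).\]

Every candidate satisfies (1). To see this, let $R=\max\{\|\x-\y\|_2,r\}$, so that $\|\x-\x_1\|_2\le2R$ and $\|\bs_\x\|_2\le2\sqrt2R$. The middle term of \eqref{eq:D} is at most $(2\sqrt\delta R+4\sqrt\delta\,r)^2\le36\delta R^2$. By Lemma~\ref{lem:NN}, the last term has absolute value at most $48\eta R^2+12\eta R^2\le2\delta R^2$.

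Next, for $\x,\x'\in Y$ the vectors $\bs_\x$, $\bs_{\x'}$, and $\bs_\x-\bs_{\x'}$ are secants of $Z$. Writing each difference of squares as an inner product with $\bs_\x-\bs_{\x'}$ and applying Lemma~\ref{lem:NN}, we get
\begin{equation}\label{eq:lip}
|\varphi_{\w,\bv}(\x)-\varphi_{\w,\bv}(\x')|\le\big(6\eta\|\bs_\x\|_2+6\eta\|\bs_{\x'}\|_2+4\eta r\big)\|\bs_\x-\bs_{\x'}\|_2\le80\eta r\|\x-\x'\|_2.
\end{equation}

\emph{Step 2: Choosing a candidate.} Let $\mathcal E$ be the compact convex set of $80\eta r$-Lipschitz functions on $X$ that vanish at $\x_1$. To $(\w,\varphi)\in W\times\mathcal E$ we assign the set of all $(\w',\varphi')\in W\times\mathcal E$ such that
\[\varphi-2\beta\langle\w',G(\cdot)\rangle\text{ is minimal on }S,\qquad\text{and}\qquad\varphi'=\varphi_{\w,\bv}\text{ on }Y\text{ for some }\bv\in\mathcal V(\w).\]
By (a), the first condition has a solution with $\|\w'\|_2\le80\eta rA\sqrt k/(2\beta)=\sqrt\delta\,r$. By \eqref{eq:lip} and McShane's theorem, the second has a solution in $\mathcal E$. The assigned set is convex, because the first condition is a system of linear inequalities and $\varphi_{\w,\bv}$ is affine in $\bv$. The graph is closed by the compactness noted in Step 1.

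Kakutani's theorem gives a fixed point $(\w,\varphi)$, and with it a vector $\bv\in\mathcal V(\w)$ such that $\varphi=\varphi_{\w,\bv}$ on $Y$. We take the candidate $\y^*$ defined by $(\w,\bv)$.

\emph{Step 3: The ranking.} Since $\|G(\x)-\z\|_2$ is constant on $Y$, equation \eqref{eq:D} becomes
\[D(\x)-\|\x-\y\|_2^2=\varphi(\x)-2\beta\langle\w,G(\x)\rangle+\text{constant}\quad\forall\,\x\in Y.\]
The right side is constant on $S$, and it is no smaller on $Y\setminus S$. Hence sorting $Y$ by $D$, with the fixed rule for ties, gives a list beginning with $\NN_j(\y)$. If $\x\notin Y$, then $\|\x-\y\|_2>2r$, and (1) gives
\[D(\x)\ge0.6\|\x-\y\|_2^2>1.4r^2\ge\max_SD.\]
This proves (2).
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
By Lemmas~\ref{lem:simplex} and~\ref{lem:sphere}, $X$ has a lift with $AB=\mathcal O(\min\{\log^3n,\Delta\})$. Apply Lemma~\ref{lem:query} with $\delta=\varepsilon/(100\Lambda^2)$, which gives the stated dimension. For $\y\in\R^N$, let $j(\y)$ be the largest $j\le k$ with $r_j(\y)\le\Lambda r_1(\y)$, and let $f(\y)$ be the point $\y^*$ provided for $\y$ and $j(\y)$.

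We have $r_{j(\y)}(\y)\le\Lambda\|\x-\y\|_2$ for every $\x\in X$. So conclusion (1) of the lemma gives
\[\left|\|F(\x)-f(\y)\|_2^2-\|\x-\y\|_2^2\right|\le\varepsilon\|\x-\y\|_2^2\quad\forall\,\x\in X\quad\forall\,\y\in\R^N.\]
Taking $\y=\x$ shows that $f=F$ on $X$, and \eqref{eq:terminal} follows. Conclusion (2) gives the remaining assertions for $j=j(\y)$, and hence for all smaller $j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Apply Lemmas~\ref{lem:sphere} and~\ref{lem:query} with $\delta=\varepsilon/100$, and let $F^*(\y)$ be the point $\y^*$ for $j=k$. The distortion of $F$ is controlled by conclusion (1) for $j=1$ and $\y\in X$, where $\y^*=F(\y)$.
\end{proof}

\begin{remark}
Once $F$ is known, no fixed point has to be computed to evaluate $f$. If $\y^*=(\ba,\sqrt{b-\|\ba\|_2^2})$, then $D(\x)=\|\Phi\tilde\x\|_2^2-2\langle\ba,\Phi\tilde\x\rangle+b$. Conclusion (1), and the requirement that $D(\x)-\|\x-\y\|_2^2$ attain its minimum over $Y$ on all of $S$, are therefore linear constraints on $(\ba,b)$. Together with $\|\ba\|_2^2\le b$ they form a feasible convex program. Like \cite[Algorithm 1]{CIR}, this program reads the uncompressed training set. Our results concern what a low-dimensional representation can retain, and they do not provide a faster search algorithm.
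\end{remark}

\section{A Lower Bound for Arbitrary Terminal Embeddings}\label{sec:lower}

The hard set consists of many antipodal pairs that are almost tied as seen from a query. Small distortion forces the midpoints of their images to nearly coincide, and it confines the image of the query to a small ball. A sampling argument in the style of Maurey then shows that the query can favor a random set of about $k$ pairs only by $\mathcal O(\varepsilon/(\Lambda\sqrt k))$. Most ties must therefore be reproduced to that accuracy, which forces a large rank.

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Set
\[d=\Big\lfloor\frac{n-k}4\Big\rfloor,\qquad s=\Big\lfloor\frac{k-3}2\Big\rfloor\ge\frac k6,\qquad\lambda=\frac4\Lambda\le2,\qquad\theta^2=\frac{\varepsilon\lambda^2}{4k}\le\frac\varepsilon k.\]

\emph{Step 1: The set and the queries.} Take orthonormal vectors $\e_0,\e_1,\dots,\e_{n-3d}$ and let
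\[P=\{\pm\e_1,\dots,\pm\e_d\}\cup\{\e_{d+1},\dots,\e_{n-3d}\}.\]
The second part has at least $k$ points, which we call \textbf{fillers}. Extend the orthonormal system by one vector $\e'_\p$ for each $\p\in P$. All these vectors fit in $\R^{2n}$. Define
\[X=\{\p+\theta\e'_\p:\p\in P\}\cup\{3\e_a\pm\lambda\e_0:1\le a\le d\}.\]
We write $\x_j^\pm$ for the points coming from $\p=\pm\e_j$, $j\le d$, and we call $3\e_a\pm\lambda\e_0$ the \textbf{anchors} of $a$. The set $X$ has $n$ points, diameter at most $6$, and smallest distance at least $\min\{2\lambda,\sqrt2\}$. So its spread is at most $3\Lambda$.

For $1\le a\le d$ and $T\subseteq P\setminus\{\pm\e_a\}$ with $|T|=k-3$, consider the query
\[\y_{a,T}=3\e_a+\theta\sum_{\p\in T}\e'_\p.\]
After subtracting $(k-3)\theta^2$, its squared distances to the points of $X$ are as follows.
\[\begin{array}{c|c|c|c|c|c}
\text{anchors of }a&\x_a^+&\p\in T&\p\in P\setminus(T\cup\{\pm\e_a\})&\x_a^-&\text{other anchors}\\\hline
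\lambda^2&4+\theta^2&10-\theta^2&10+\theta^2&16+\theta^2&18+\lambda^2
\end{array}\]
Its $k$ nearest neighbors are the points of the first three columns. Its contrast is at most $\Lambda$, since $r_1\ge\lambda$ and $r_k\le4$.

\emph{Step 2: Consequences of small distortion.} Let $f$ be as in the statement. It changes each squared distance covered by \eqref{eq:terminal} by a relative amount of at most $3\varepsilon$. Let $\bo_a$ be the midpoint of the images of the two anchors of $a$. By the parallelogram law,
\begin{equation}\label{eq:pin}
\|f(\y_{a,T})-\bo_a\|_2^2\le(1+3\varepsilon)(\lambda^2+k\theta^2)-(1-3\varepsilon)\lambda^2\le9\varepsilon\lambda^2.
\end{equation}
Let $\bb_j$ be the midpoint of $f(\x_j^+)$ and $f(\x_j^-)$. For $i\ne j$, Euler's quadrilateral identity expresses $4\|\bb_i-\bb_j\|_2^2$ as the sum of the four squared sides minus the two squared diagonals. Thus
\begin{equation}\label{eq:mid}
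\|\bb_i-\bb_j\|_2^2\le(1+3\varepsilon)(2+2\theta^2)-\tfrac12(1-3\varepsilon)(4+2\theta^2)\le16\varepsilon.
\end{equation}
Define functions $\alpha_j,\gamma_j$ on $\R^m$ by
\[\|\bv-f(\x_j^\pm)\|_2^2=\alpha_j(\bv)\mp\gamma_j(\bv).\]
Then $\gamma_j$ is affine, and $\alpha_j(\bv)$ equals $\|\bv-\bb_j\|_2^2$ plus a constant. Let $K_a$ be the convex hull of the points $f(\y_{a,T})$ over all $T$. The table shows that
\begin{equation}\label{eq:diag}
\gamma_a(\bv)\ge\tfrac12\big(16(1-3\varepsilon)-(4+\varepsilon)(1+3\varepsilon)\big)\ge3\quad\forall\,\bv\in K_a.
\end{equation}

\emph{Step 3: Most ties are reproduced accurately.} Put $\eta=8\varepsilon\lambda/\sqrt s$. We claim that for each $a$ there is $\bv_a\in K_a$ with
\begin{equation}\label{eq:few}
\left|\{j\ne a:|\gamma_j(\bv_a)|>3\eta\}\right|<2s.
\end{equation}
Let $\Pi$ be the set of probability vectors on $\{1,\dots,d\}\setminus\{a\}$ whose entries are at most $1/(2s)$. It is nonempty because $d>2s$. Fix $\pi\in\Pi$ and draw $s$ independent samples from it. Let $\hat\pi$ be their empirical distribution and let $I$ be its support. Let $T$ consist of the points $\pm\e_i$, $i\in I$, together with enough fillers to make $|T|=k-3$. Put $\bv=f(\y_{a,T})$, and let $\tau$ be the $k$th smallest squared distance from $\bv$ to $f(X)$.

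Since $f$ preserves the set of $k$ nearest neighbors of this query,
\[|\gamma_j(\bv)|\le\tau-\alpha_j(\bv)\ \text{ for }j\in I,\qquad|\gamma_j(\bv)|\le\alpha_j(\bv)-\tau\ \text{ for }j\notin I\cup\{a\}.\]
For $j\in I$ we have $2\pi_j\le1/s\le\hat\pi_j$. Using this and $\sum_j(\pi_j-\hat\pi_j)=0$, we obtain
\begin{align*}
\sum_j\pi_j|\gamma_j(\bv)|&\le\sum_j\pi_j(\alpha_j(\bv)-\tau)+\sum_{j\in I}2\pi_j(\tau-\alpha_j(\bv))\le\sum_j(\pi_j-\hat\pi_j)\alpha_j(\bv)\\
&=\sum_j(\pi_j-\hat\pi_j)\alpha_j(\bo_a)-2\Big\langle\bv-\bo_a,\ \sum_j(\pi_j-\hat\pi_j)\bb_j\Big\rangle.
\end{align*}
The first sum in the last line has mean zero, because $\bo_a$ does not depend on the sample. By \eqref{eq:mid} and independence, $\mathbb E\|\sum_j(\pi_j-\hat\pi_j)\bb_j\|_2^2\le16\varepsilon/s$. Together with \eqref{eq:pin}, this gives
\[\mathbb E\sum_j\pi_j|\gamma_j(\bv)|\le2\cdot3\sqrt\varepsilon\,\lambda\cdot4\sqrt{\varepsilon/s}=3\eta.\]
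Hence $\max_{\pi\in\Pi}\min_{\bv\in K_a}\sum_j\pi_j|\gamma_j(\bv)|\le3\eta$. The sum is convex in $\bv$ and linear in $\pi$, so the minimax theorem gives a single $\bv_a\in K_a$ for which it is at most $3\eta$ for all $\pi\in\Pi$. If \eqref{eq:few} failed, the uniform distribution on $2s$ of the offending indices would contradict this.

\emph{Step 4: The rank.} Join distinct $a,j\le d$ by an edge if $|\gamma_j(\bv_a)|>3\eta$ or $|\gamma_a(\bv_j)|>3\eta$. By \eqref{eq:few}, this graph has average degree at most $4s-2$. By Tur\'an's theorem it has an independent set $J$ with
\[|J|\ge\frac d{4s}\ge\frac n{10k}\ge\sqrt n\ge M,\]
where we used $n\ge M^2$ and $M\ge6400k$. By \eqref{eq:diag}, the matrix $\big(\gamma_j(\bv_a)/\gamma_a(\bv_a)\big)_{a,j\in J}$ has ones on the diagonal and entries of absolute value at most $\eta$ elsewhere. Its rank is at most $m+1$, since the $\gamma_j$ are affine functions on $\R^m$.

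Finally, $\eta=32\varepsilon/(\Lambda\sqrt s)\le2/5$ and $M/6144\le\eta^{-2}\le M\le|J|$. Theorem~\ref{theo:Alon} therefore applies and gives $2m\ge m+1=\Omega(M\log n/\log M)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alon} N. Alon. Problems and results in extremal combinatorics I. \emph{Discrete Math.}, 273:31--53, 2003.

\bibitem{BBKP} K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

\bibitem{BCHI} S. Brugiapaglia, R. Chiclana, T. Hoheisel, and M. Iwen. On continuous terminal embeddings of sets of positive reach. arXiv:2408.02812, 2024.

\bibitem{CKR} G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.}, 34:358--372, 2005.

\bibitem{CI} V. Chatziafratis and P. Indyk. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals \& top-$k$ nearest neighbors. arXiv:2312.13490, 2023.

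\bibitem{CN} Y. Cherapanamjeri and J. Nelson. Terminal embeddings in sublinear time. arXiv:2110.08691, 2021.

\bibitem{CIR} R. Chiclana, M. A. Iwen, and M. P. Roach. On outer bi-Lipschitz extensions of linear Johnson-Lindenstrauss embeddings of subsets of $\R^N$. arXiv:2403.03969, 2024.

\bibitem{Cohen} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. System Sci.}, 55:441--453, 1997.

\bibitem{EFN} M. Elkin, A. Filtser, and O. Neiman. Terminal embeddings. \emph{Theoret. Comput. Sci.}, 697:1--36, 2017.

\bibitem{FRT} J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. System Sci.}, 69:485--497, 2004.

\bibitem{Gale} D. Gale. Neighborly and cyclic polytopes. \emph{Proc. Sympos. Pure Math.}, 7:225--232, 1963.

\bibitem{IN} P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. \emph{ACM Trans. Algorithms}, 3(3), Article 31, 2007.

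\bibitem{Jain} V. Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782, 2026.

\bibitem{JL} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26:189--206, 1984.

\bibitem{LN} K. G. Larsen and J. Nelson. Optimality of the Johnson-Lindenstrauss lemma. In \emph{Proc. FOCS}, pages 633--638, 2017.

\bibitem{LeeNaor} J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.}, 160:59--95, 2005.

\bibitem{MMMR} S. Mahabadi, K. Makarychev, Y. Makarychev, and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{Proc. STOC}, 2018.

\bibitem{NN} S. Narayanan and J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. In \emph{Proc. STOC}, 2019. arXiv:1810.09250.

\bibitem{Sherman} J. Sherman. Generalized preconditioning and undirected minimum-cost flow. In \emph{Proc. SODA}, 2017.

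\end{thebibliography}

\end{document}
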